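# Minimizing the stopping time of sequential linear GEE: Kantorovich's constant is the approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential procedures for generalized estimating equations (GEE) recruit subjects until a sandwich confidence ellipsoid is small enough. The sandwich design criterion is not concave, so Chen, Wang and Chang's modified criterion is much easier to use. We ask what the modification loses and whether any tractable criterion loses less. We consider the identity link, finitely many subject types in unlimited supply, a common error covariance $R$ and a fixed working matrix $W$. Let $K>1$ be the ratio of the extreme eigenvalues of $W^{-1}R$, and let $\kappa=(1+K)^2/(4K)$. The worst-case limiting D-efficiency of the modified sequential rule is exactly $1/\kappa$. For the plug-in sandwich rule it is the smaller number $\max\{K(2-K),0\}$. A minimum-eigenvalue version of the modified criterion has asymptotically correct coverage and uses asymptotically at most $\kappa+\epsilon$ times the optimal sample size. For every fixed rational pair $(R,W)$, with the number of variables allowed to grow, improving the factor $\kappa$ by any constant is NP-hard, even with continuous design weights. The same threshold holds for the determinant, up to $\epsilon$, when $W^{-1}R$ has sufficiently many eigenvalues near both ends of its spectrum.

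**Keywords:** Adaptive sampling; Generalized estimating equations; Hardness of approximation; Optimal design; Stopping time.

## 1. Introduction

Longitudinal and clustered responses are often analyzed with the GEE method of Liang and Zeger (1986). The analyst chooses a working correlation, and the sandwich covariance keeps the inference valid when this choice is wrong. When a large pool of subjects is available, one would like to reach a given precision with as few of them as possible. Chen, Wang and Chang (2019) proposed a procedure for this purpose. It detects the effective variables, recruits subjects one at a time, and stops, in the manner of Chow and Robbins (1965), when the sandwich ellipsoid has the prescribed size.

Those authors describe two recruiting criteria. The *regular* D-criterion is the determinant of the inverse sandwich matrix. They set it aside because of its computational cost and use a *modified* D-criterion, which is the determinant of an additive information matrix built from the pooled residual covariance. The subjects are thus chosen for one estimator and analyzed with another. It is natural to ask how much this costs, and whether a better tractable criterion exists.

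When information is additive, one-step D-optimal selection approaches the optimal design (Wynn, 1970). Extensions to estimated parameters include Freise, Gaffke and Schwabe (2021) and Li and Zhao (2024). Woods and van de Ven (2011) computed designs for GEE. For sandwich criteria, Dette, Pepelyshev and Zhigljavsky (2013) gave optimality conditions and emphasized the lack of convexity. Gao and Zhou (2020) treated the determinant criterion for vector responses by difference-of-convex programming and derived the condition satisfied by local optima. For a *fixed* design, the loss caused by a wrong working matrix is bounded by the classical inequality of Kantorovich (Bloomfield and Watson, 1975; Marshall and Olkin, 1990). That inequality leaves open how much of the loss can be avoided by a careful choice of subjects.

Several design problems are known to be NP-hard (Welch, 1982; Černý and Hladík, 2012; Bansal and Xu, 2026). Their difficulty comes from integer or support constraints, and their continuous relaxations are convex. We know of no earlier approximation threshold for a sandwich criterion with continuous weights.

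We find this threshold for linear GEE with a common error covariance and a fixed working matrix. For the stopping time, it equals Kantorovich's constant for every fixed rational pair of true and working matrices. For example, take paired responses with correlation $\rho\neq0$, analyzed under working independence. Convex programming gives efficiency arbitrarily close to $1-\rho^2$. Unless P = NP, no polynomial-time method guarantees $1-\rho^2+\epsilon$, even when $\rho$ is known. We obtain the same threshold for the determinant for a class of long clusters. We also show that the regular criterion, used one subject at a time, has a *worse* guarantee than the modified one.

Section 2 introduces the model and states the results. Section 3 evaluates them in examples, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Model

Each subject has $m$ responses. We treat all $p$ variables as effective, so our model is the one that remains after variable selection. We assume the following.

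- **(C1)** The pool has $L$ types, with $m\times p$ covariate matrices $X_1,\dots,X_L$. The matrix $\sum_jX_j^TX_j$ is nonsingular, and each type is in unlimited supply.
- **(C2)** The $i$th recruited subject of type $j$ has response $X_j\beta_0+e_{ji}$. The errors are independent, and identically distributed within each type. They have mean zero and a common covariance $R\succ0$.
- **(C3)** The estimate $\widehat\beta_n$ solves the GEE with a fixed working matrix $W\succ0$, and the initial sample makes this solution unique. A response is seen only after its subject is recruited.

Define
$$
H_j=X_j^TW^{-1}X_j,\qquad M_j=X_j^TW^{-1}RW^{-1}X_j,\qquad G_j=X_j^TR^{-1}X_j .
$$
For nonnegative weights $w$, write $H(w)=\sum_jw_jH_j$, and define $M(w)$ and $G(w)$ likewise. When $H(w)$ is nonsingular, put
$$
J(w)=H(w)M(w)^{-1}H(w).
$$
If $w$ is a fixed vector of counts, then $J(w)^{-1}$ is the covariance of the GEE estimate.

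A *design* is a probability vector $\xi$ with $H(\xi)$ nonsingular. We use the criteria $\Phi_D=\det^{1/p}$ and $\Phi_E=\lambda_{\min}$. For either one, let
$$
\Phi^*=\sup_\xi\Phi\{J(\xi)\},\qquad \operatorname{eff}(\xi)=\Phi\{J(\xi)\}/\Phi^* .
$$
Efficiency is therefore relative to the best design for the *same* GEE estimate.

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $W^{-1}R$, and put
$$
K=\frac{\lambda_m}{\lambda_1},\qquad \rho=\frac{K-1}{K+1},\qquad \kappa=\kappa(K)=\frac{(1+K)^2}{4K}=\frac1{1-\rho^2}.
$$
If $K=1$, then $J=G$ and the design problem is convex. We assume from now on that $K>1$. Let $1_j$ denote the $j$th unit vector of $\mathbb R^L$.

**Lemma 1.** *Suppose that $H(w)$ is nonsingular. Then*

1. *$G(w)/\kappa\preceq J(w)\preceq G(w)$;*
2. *$J(w+t1_j)\preceq J(w)+tG_j$ for $t\ge0$;*
3. *if $K<2$, then*
$$
\log\frac{\det J(w+1_j)}{\det J(w)}\ge K(2-K)\log\det\{I+J(w)^{-1}G_j\}.
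$$

Part 1 is the known matrix Kantorovich inequality. It shows that a maximizer of the concave function $\Phi\{G(\xi)\}$ has efficiency at least $1/\kappa$.

### 2.2. Regular and modified sequential D-criteria

Let $w^{(n)}$ be the vector of counts after $n$ subjects, and let $\xi_n=w^{(n)}/n$. Let $\bar R_n$ be the average outer product of the residual vectors, as in Balan and Schiopu-Kratina (2005). Write $\bar G$ and $\bar J$ for $G$ and $J$ with $R$ replaced by $\bar R_n$. The two rules recruit a type $j$ that maximizes
$$
\det\bar G(w^{(n)}+1_j)\quad\text{(modified)},\qquad\qquad
\det\bar J(w^{(n)}+1_j)\quad\text{(regular)}.
$$
Ties, and steps at which $\bar R_n$ is singular, are handled arbitrarily. As written by Chen, Wang and Chang, the regular criterion involves the candidate's own residual. We use the plug-in form above so that (C3) holds.

**Theorem 1.** *Assume (C1)–(C3).*

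1. *Under the modified rule, $\liminf_n\operatorname{eff}_D(\xi_n)\ge1/\kappa$ almost surely.*
2. *Under the regular rule, $\liminf_n\operatorname{eff}_D(\xi_n)\ge\max\{K(2-K),0\}$ almost surely.*
3. *Both constants are sharp for every $(R,W)$, already with $p=1$ and $L=2$. For each $\epsilon>0$ and each rule, there are a pool and an initial design for which, with probability at least $1-\epsilon$, the limiting efficiency exceeds the stated bound by at most $\epsilon$.*

Note that
$$
K(2-K)=1-(K-1)^2<1-\left(\frac{K-1}{K+1}\right)^2=\frac1\kappa .
$$
The modified rule therefore always has the better guarantee, and the regular rule has none when $K\ge2$. The reason is that a very informative subject can lower $\det J$ when added to a sample of a different kind. The regular rule may then never recruit such a subject.

### 2.3. Sequential estimation

Let $\widehat J_n$ be the inverse of the usual empirical sandwich matrix, computed from individual residuals. Let $c_\alpha$ be the upper $\alpha$ point of the chi-squared distribution with $p$ degrees of freedom. For a precision $d>0$, define
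$$
N_d=\inf\{n\ge n_0:\lambda_{\max}(\widehat J_n^{-1})\le d^2/c_\alpha\},
$$
$$
C_d=\{\beta:(\beta-\widehat\beta_{N_d})^T\widehat J_{N_d}(\beta-\widehat\beta_{N_d})\le c_\alpha\}.
$$
The longest axis of $C_d$ is at most $2d$.

A sample with proportions $\xi$ satisfies the stopping inequality for its true sandwich matrix exactly when its size is at least $c_\alpha/[d^2\Phi_E\{J(\xi)\}]$. The optimal sample size is thus
$$
n_d^*=c_\alpha/(d^2\Phi_E^*),
$$
and the stopping time is governed by E-efficiency. This suggests the following E-version of the modified criterion. Fix a small $\eta>0$.

1. Take a pilot sample of $n_0$ subjects, divided equally among the types, where $n_0\to\infty$ and $d^2n_0\to0$ as $d\to0$.
2. Maximize $\Phi_E\{\bar G(\xi)\}$ to within a factor $1-\eta$. Mix the solution with the uniform design in proportions $1-\eta$ and $\eta$, obtaining $\widehat\xi$. If the pilot $\bar R_{n_0}$ is singular, use the uniform design.
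3. At the $k$th further step, recruit a type $j$ for which $k\widehat\xi_j$ most exceeds the number of its subjects recruited since the pilot.

Step 2 is a semidefinite program. For rational data it can be solved to the required accuracy in polynomial time (Grötschel, Lovász and Schrijver, 1988).

**Theorem 2.** *Assume (C1)–(C3), fix the pool, and let $\epsilon>0$. If $\eta$ is small enough, depending only on $\epsilon$ and $\kappa$, then as $d\to0$,*
$$
\Pr\{N_d\le(\kappa+\epsilon)n_d^*\}\to1,\qquad \Pr(\beta_0\in C_d)\to1-\alpha .
$$

### 2.4. Optimality of the modified criterion

We now ask whether another tractable method can choose better proportions. We remove all statistical uncertainty by making $R$ known. The matrices $R$ and $W$ are fixed and rational. The input is a rational pool, in which $p$ and $L$ may grow, and the output is a design. Our main result is the following.

**Theorem 3.** *Fix rational $R,W\succ0$ with $K>1$, and fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm returns, for every pool, a design with*
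$$
\operatorname{eff}_E(\xi)\ge1/\kappa+\epsilon .
$$
*The same is true when efficiency is measured by the variance $\{J(\xi)^{-1}\}_{11}$ of a single coefficient.*

Together with Lemma 1, this identifies the approximation threshold for the stopping time at every cluster size and every degree of misspecification. For the determinant, we need several eigenvalues near each end of the spectrum.

**Theorem 4.** *For every $K_0>1$ and $\epsilon>0$, there is an integer $r$ with the following property. Fix rational $R,W\succ0$ with $m\ge r$ and $\lambda_{m+1-r}\ge K_0\lambda_r$. Unless P = NP, no polynomial-time algorithm returns, for every pool, a design with*
$$
\operatorname{eff}_D(\xi)\ge1/\kappa(K_0)+\epsilon .
$$

When $K_0$ is close to $K$, this matches the guarantee of the modified rule in Theorem 1.

If the common covariance $R$ can be estimated and used as the working matrix, the problem becomes convex. The next result shows that this remedy fails when the correlation varies between types. Here $M_j$ is computed from the covariance of type $j$.

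**Proposition 1.** *Let $m=2$, and fix a rational $\rho\in(0,1)$ and $\epsilon>0$. Suppose that responses have unit variances and that each type has a known correlation, either $\rho$ or $-\rho$. Let the working matrix of a design be the average of the true covariance matrices under that design. Unless P = NP, no polynomial-time algorithm guarantees E-efficiency $1-\rho^2+\epsilon$.*

**Remark 1.** Randomization and access to responses do not avoid Theorems 3 and 4, unless NP $\subseteq$ BPP. Suppose that a recruiting rule runs in time polynomial in the size of the pool and attains the excluded efficiency with probability at least $2/3$, for every error law with covariance $R$. Write $R=\sum_kv_kv_k^T$ with rational vectors $v_k$. We can then run the rule on the simulated errors $\sum_k\pm v_k$, with independent signs, and obtain a randomized design algorithm.

## 3. Numerical Examples

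The values in this section are computed from formulas and involve no simulation. We take $W=I$ throughout.

### Paired responses

For $m=2$ with correlation $\rho>0$, we have $K=(1+\rho)/(1-\rho)$. Table 1 gives the guarantees of Theorem 1. By Theorem 3, its third column is also the approximation threshold for E-efficiency.

**Table 1.** Worst-case limiting D-efficiencies for paired responses.

| $\rho$ | $K$ | Modified rule | Regular rule |
|---|---|---|---|
| 0.1 | 1.222 | 0.990 | 0.951 |
| 0.2 | 1.500 | 0.960 | 0.750 |
| 0.3 | 1.857 | 0.910 | 0.265 |
| 0.5 | 3.000 | 0.750 | 0 |
| 0.7 | 5.667 | 0.510 | 0 |

To see the regular rule fail, let $\rho=1/2$ be known, and take $X_1=(1,-1)^T$ and $X_2=(10,10)^T$. A sample of $n$ subjects of type 1 has $J=4n$. One more subject gives $J=4(n+1)$ if it is of type 1, and $J=4(n+100)^2/(n+300)$ if it is of type 2. Once $n\ge97$, the regular rule always chooses type 1, and its efficiency is $0.03$. The modified rule always chooses type 2, and its efficiency tends to one.

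### Long autoregressive clusters

Let $R$ be the AR(1) correlation matrix with a rational parameter $\phi\in(0,1)$. Its eigenvalues lie between $(1-\phi)/(1+\phi)$ and $(1+\phi)/(1-\phi)$. By Szegő's theorem, the number of eigenvalues in any fixed neighborhood of either endpoint tends to infinity with $m$ (Grenander and Szegő, 1958). Hence the guarantee of Theorem 1 and the bound of Theorem 4 approach the same value,
$$
\left(\frac{1-\phi^2}{1+\phi^2}\right)^2 .
$$
This equals $0.697$, $0.360$ and $0.117$ for $\phi=0.3$, $0.5$ and $0.7$.

## 4. Discussion

The modified criterion was introduced to save computation. In the model considered here, its minimum-eigenvalue version has the best worst-case guarantee available in polynomial time, unless P = NP. The same holds, up to $\epsilon$, for the determinant version with long autoregressive clusters. Kantorovich's bound therefore limits what tractable subject selection can guarantee, although better designs may exist.

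The hardness results use specially constructed pools with many variables. They do not prevent a global search on a small problem, and they do not describe typical pools. Our sequential results assume the identity link and do not cover the exhaustion of a type. We have also not determined the threshold for the full determinant with short clusters, which may differ from $1/\kappa$.

## Appendix

### Technical details

**Proof of Lemma 1.** Let $o_1,\dots,o_m$ be orthonormal eigenvectors of $B=W^{-1/2}RW^{-1/2}$, with eigenvalues $\lambda_1,\dots,\lambda_m$. Put
$$
G_{jk}=\lambda_k^{-1}X_j^TW^{-1/2}o_ko_k^TW^{-1/2}X_j\succeq0 .
$$
Then $G_j=\sum_kG_{jk}$, $H_j=\sum_k\lambda_kG_{jk}$ and $M_j=\sum_k\lambda_k^2G_{jk}$. In particular,
$$
\lambda_1H_j\preceq M_j\preceq\lambda_mH_j. \tag{1}
$$
For any vectors $v$ and $z$,
$$
2z^TH_jv-z^TM_jz=v^TG_jv-\sum_k(v-\lambda_kz)^TG_{jk}(v-\lambda_kz).
$$
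Also, $v^TJv=\max_z(2z^THv-z^TMz)$. These identities give $J\preceq G$ and part 2. The choice $z=2v/(\lambda_1+\lambda_m)$ gives $J\succeq(1-\rho^2)G$, which completes part 1.

For part 3, evaluate $H$, $M$ and $J$ at $w+t1_j$. Then
$$
\frac{d}{dt}\log\det J=\sum_k\operatorname{tr}\{(2\lambda_kH^{-1}-\lambda_k^2M^{-1})G_{jk}\}.
$$
By (1), every eigenvalue $b$ of $C=H^{-1/2}MH^{-1/2}$ lies in $[\lambda_1,\lambda_m]$. Therefore
$$
2\lambda_k-\lambda_k^2/b=b\{1-(\lambda_k/b-1)^2\}\ge K(2-K)\,b .
$$
Since $J^{-1}=H^{-1/2}CH^{-1/2}$, the derivative is at least $K(2-K)\operatorname{tr}(J^{-1}G_j)$. By part 2, this is at least $K(2-K)\operatorname{tr}[\{J(w)+tG_j\}^{-1}G_j]$. Integration over $0\le t\le1$ proves part 3. ∎

**Lemma 2.** *Let $\widehat e_{ji}$ be the residuals from a sample with counts $w$. With probability one,*
$$
\max_j\Bigl\|\sum_{i\le w_j}\widehat e_{ji}\widehat e_{ji}^T-w_jR\Bigr\|=o(n),
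$$
*uniformly over counts with total $n$ and nonsingular $H(w)$. In particular, $\bar R_n\to R$ under every recruiting rule.*

*Proof.* The strong law, applied to each of the $L$ error sequences, gives the assertion with $e_{ji}$ in place of $\widehat e_{ji}$. The fitted errors $X_j(\widehat\beta_n-\beta_0)$ are the $W^{-1}$-orthogonal projection of the errors onto a space of vectors that are constant within types. If $\bar e_j$ is the mean error of type $j$, it follows that
$$
\sum_jw_j\|X_j(\widehat\beta_n-\beta_0)\|_{W^{-1}}^2\le\sum_{j:w_j>0}w_j\|\bar e_j\|^2_{W^{-1}} .
$$
The right side is $o(n)$ uniformly, again by the strong law. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 1.** For $A\succ0$ and $A'\succeq0$, put $\gamma(A,A')=\log\det(I+A^{-1}A')$. This function is decreasing in $A$ and increasing in $A'$. It also satisfies
$$
\gamma(A,cA')\le c\,\gamma(A,A')\quad(c\ge1),\qquad \gamma(A,A')\ge\log\{1+\operatorname{tr}(A^{-1}A')\}.
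$$
Thus, changing its arguments by factors $1+o(1)$ in the Loewner order changes its value by a factor $1+o(1)$.

*Lower bounds.* For the modified rule, put $T_n=G(w^{(n)})$ and $c=1$. For the regular rule, we may assume $K<2$, and we put $T_n=J(w^{(n)})$ and $c=K(2-K)$. Let $\Gamma_j$ be the increase in $\log\det T_n$ if type $j$ is recruited. In both cases $\Gamma_j\ge c\,\gamma(T_n,G_j)$, by definition or by Lemma 1.

The gain computed from $\bar R_n$ is $\{1+o(1)\}\Gamma_j$. For the modified rule, this follows from Lemma 2. For the regular rule,
$$
\Gamma_j=2\gamma(H,H_j)-\gamma(M,M_j),
$$
and (1) gives $\gamma(M,M_j)\le K\gamma(H,H_j)$. The estimation error is $o(1)\gamma(M,M_j)$, and $\gamma(M,M_j)\le K\Gamma_j/(2-K)$, so the assertion holds here too.

Let $F_n=\Phi_D(T_n)$. For every design $\xi$, the arithmetic–geometric mean inequality and Lemma 1 give
$$
\max_j\operatorname{tr}(T_n^{-1}G_j)\ge\operatorname{tr}\{T_n^{-1}G(\xi)\}\ge p\,\Phi_D\{J(\xi)\}/F_n .
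$$
Hence
$$
p\log(F_{n+1}/F_n)\ge\{c-o(1)\}\log(1+p\Phi_D^*/F_n).
$$
This forces $F_n\to\infty$. Consequently,
$$
F_{n+1}-F_n\ge F_n\log(F_{n+1}/F_n)\ge\{c-o(1)\}\Phi_D^* ,
$$
so $\liminf F_n/n\ge c\,\Phi_D^*$. This is part 2. Part 1 follows from $J\succeq G/\kappa$.

*Sharpness.* Let $x_k=\lambda_k^{1/2}W^{1/2}o_k$. As a covariate matrix with $p=1$, it has $(G,H,M)=(1,\lambda_k,\lambda_k^2)$, and so $J=1$. The vector
$$
x=(K^{1/2}x_1+x_m)/(1+K)^{1/2}
$$
has $G=1$ and $J=1/\kappa$. On the pool $\{x_1,(1+\epsilon)^{1/2}x\}$, the modified rule eventually recruits only the second type. Since $\Phi_D^*\ge1$, its limiting efficiency is at most $(1+\epsilon)/\kappa\le1/\kappa+\epsilon$.

For the regular rule, take the pool $\{x_1,g^{1/2}x_m\}$, where $\max\{K(2-K),0\}<1/g<1$. Here $\Phi_D^*=g$. As $(1/n,\xi_n,\bar R_n)\to(0,(1,0),R)$, the two estimated gains, multiplied by $n$, tend to $1$ and $gK(2-K)<1$. Hence there is a $\delta>0$ such that type 1 is chosen whenever $n\ge1/\delta$, the fraction of type 2 is at most $\delta$, and $\|\bar R_n-R\|\le\delta$.

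Start with a large sample in which that fraction is at most $\delta$. By Lemma 2, with probability at least $1-\epsilon$, the bound on $\bar R_n$ holds at every subsequent step. On this event, type 2 is never recruited again, and the efficiency tends to $1/g$. ∎

**Proof of Theorem 2.** Lemmas 1 and 2 give
$$
\operatorname{eff}_E(\widehat\xi)\ge\{(1-\eta)^2-o_p(1)\}/\kappa .
$$
After each step of the tracking rule, the differences between target and actual counts exceed $-1$ and sum to zero. They are therefore bounded by $L$. For small $d$, all the designs $\xi_n$ with $n\ge n_0$ lie in the compact set on which every weight is at least $\eta/(2L)$.

By Lemma 2, $\widehat J_n/n-J(\xi_n)\to0$ uniformly over $n\ge n_0$. Thus $d^2N_d$ is bounded above and away from zero, with probability tending to one. Since $d^2n_0\to0$, it follows that $\xi_n-\widehat\xi\to0$ uniformly for $n$ of order $d^{-2}$. Hence
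$$
d^2N_d=c_\alpha/\Phi_E\{J(\widehat\xi)\}+o_p(1),
$$
which proves the first assertion.

At stopping, we have
$$
\widehat\beta_{N_d}-\beta_0=H(w)^{-1}\sum_jX_j^TW^{-1}\sum_{i\le w_j}e_{ji},\qquad
w_j=\frac{c_\alpha\widehat\xi_j}{d^2\Phi_E\{J(\widehat\xi)\}}+o_p(d^{-2}).
$$
The leading term of $w_j$ is determined by the pilot. By Kolmogorov's maximal inequality, replacing $w_j$ by the integer part of that term changes the error sum by $o_p(d^{-1})$. The pilot errors also contribute $o_p(d^{-1})$, and the remaining errors are independent of $\widehat\xi$.

Conditionally on the pilot, the central limit theorem applies to the $L$ independent sums. It holds uniformly for $\widehat\xi$ in the compact set above. The quadratic form defining $C_d$, evaluated at $\beta_0$, therefore has a chi-squared limit with $p$ degrees of freedom. ∎

### Preliminaries for the reductions

A *label cover* instance consists of a biregular bipartite graph with sides $U$ and $V$, label sets $\mathcal A$ and $\mathcal B$, and a map $\pi_{uv}:\mathcal A\to\mathcal B$ for each edge. A labeling assigns $a_u\in\mathcal A$ to each $u\in U$ and $b_v\in\mathcal B$ to each $v\in V$. It satisfies the edge $uv$ if $\pi_{uv}(a_u)=b_v$. We use the following consequence of Arora et al. (1998) and Raz (1998), in the regular form given by Feige (1998).

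> For every $s>0$, there are label sets and degrees, depending only on $s$, for which it is NP-hard to distinguish *yes-instances*, in which some labeling satisfies every edge, from *no-instances*, in which every labeling satisfies at most a fraction $s$ of the edges.

The encoding of label consistency as a linear subspace follows Guruswami et al. (2016) and Briët, Regev and Saket (2017). The use of many neighbors and partitions of the labels in the proof of Theorem 4 is inspired by Feige (1998).

Our pools have the form $X_j=FZ_j$. The $Z_j$ are rational, and $F$ is a fixed real matrix of full column rank. The next lemma lets us replace $F$ by a rational matrix.

**Lemma 3.** *Given $F$ and $\delta>0$, there is a rational $F'$ such that replacing $F$ by $F'$ changes $J(\xi)$ to a matrix between $(1-\delta)J(\xi)$ and $(1+\delta)J(\xi)$, for all $Z_j$ and all designs $\xi$.*

*Proof.* A rational $F'$ near $F$ can be written as $(I+D)F$, with $\|D\|$ as small as we wish. After a linear change of parameters, we may assume $H(\xi)=I$. Then $\lambda_1I\preceq M(\xi)\preceq\lambda_mI$. The replacement changes $H(\xi)$ and $M(\xi)$ by $O(\|D\|)$ in operator norm, with constants depending only on $R$ and $W$. The same therefore holds for $J(\xi)$, and $J(\xi)\succeq I/\lambda_m$. ∎

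### Proof of Theorem 3

*Construction.* Let $\sigma^2=(\lambda_1+\lambda_m)/2$, and put
$$
f_1=W^{1/2}(o_m+o_1)/\sqrt2,\qquad f_2=W^{1/2}(o_m-o_1)/\sqrt2 .
$$
These vectors are orthonormal for $W^{-1}$. Their Gram matrix for $W^{-1}RW^{-1}$ is $\sigma^2\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$.

Given a label cover instance, create a type $j=(u,\chi,a)$ for each $u\in U$, $\chi\in\{-1,1\}^{\mathcal A}$ and $a\in\mathcal A$. Call $t=(u,\chi)$ a *block*, and let $T=|U|2^{|\mathcal A|}$ be the number of blocks. Let $\mathcal L$ be the linear space of real arrays $(\mu_j)$ with the following properties.

- The entry $\mu_{(u,\chi,a)}$ does not depend on $\chi$. We write it as $\mu_u(a)$.
- The sum $\sum_a\mu_u(a)$ does not depend on $u$.
- For each $v$ and $b$, the sum $\bar\mu_v(b)=\sum_{a:\pi_{uv}(a)=b}\mu_u(a)$ is the same for all neighbors $u$ of $v$.

Select a maximal linearly independent subset of these equations, and write it as $\sum_j\mu_j\mathbf c_j=0$ with integer vectors $\mathbf c_j$. If every array in $\mathcal L$ sums to zero, then no labeling satisfies all edges, and the reduction answers no. Otherwise, the vectors $(1,\mathbf c_j^T)$ span their whole space.

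For $j=(u,\chi,a)$, let $\mathbf n_j\in\mathbb R^T$ have entry $\chi(a)$ in position $(u,\chi)$ and zeros elsewhere. Define
$$
X_j=\begin{pmatrix}f_1&\rho f_1+f_2\end{pmatrix}
\begin{pmatrix}1&\mathbf c_j^T&0\\0&0&\mathbf n_j^T\end{pmatrix}.
$$
This pool satisfies (C1) and has polynomial size.

For $z=(z_0,z_1,z_2)$, partitioned in the same way, we have $X_jz=r_jf_1-q_jf_2$, where
$$
q_j=-\mathbf n_j^Tz_2,\qquad r_j=z_0+\mathbf c_j^Tz_1-\rho q_j .
$$
Let $\iota$ be the first unit vector of $\mathbb R^p$. The equation $H(\xi)z=\iota$ reads
$$
\sum_j\xi_jr_j=1,\qquad\sum_j\xi_jr_j\mathbf c_j=0,\qquad\sum_j\xi_j(\rho r_j-q_j)\mathbf n_j=0. \tag{2}
$$
Moreover,
$$
z^TM(\xi)z=\sigma^2\sum_j\xi_j(r_j^2-2\rho r_jq_j+q_j^2). \tag{3}
$$
If $\xi$ is a design and $z$ solves (2), then (3) equals $\{J(\xi)^{-1}\}_{11}$.

*No-instances.* Let $\xi$ be any design, and let $z$ solve (2). The first two equations show that $\xi_jr_j=\mu_u(a)/T$ for an array $\mu\in\mathcal L$ with $\sum_a\mu_u(a)=1$. This array may have negative entries.

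Let $\xi_t$ be the total weight of block $t=(u,\chi)$, which is necessarily positive. Within this block, $q_j=\chi(a)q_t$ for some scalar $q_t$. By the Cauchy–Schwarz inequality and completion of the square,
$$
\sum_{j\in t}\xi_jr_j^2\ge\frac{\|\mu_u\|_1^2}{T^2\xi_t},\qquad
\sum_{j\in t}\xi_j(q_j^2-2\rho r_jq_j)\ge-\frac{\rho^2\langle\mu_u,\chi\rangle^2}{T^2\xi_t}.
$$
Put $\psi_t=\|\mu_u\|_1^2-\langle\mu_u,\chi\rangle^2\ge0$. Summing over blocks and applying Cauchy–Schwarz again gives
$$
\sum_j\xi_j(r_j^2-2\rho r_jq_j+q_j^2)\ \ge\ \frac1{T^2}\sum_t\frac{\psi_t}{\xi_t}\ \ge\ \frac{\bigl(T^{-1}\sum_t\psi_t^{1/2}\bigr)^2}{\sum_t\xi_t}. \tag{4}
$$
We have $\psi_t^{1/2}\ge\psi_t/\|\mu_u\|_1$, and the average of $\langle\mu_u,\chi\rangle^2$ over $\chi$ is $\|\mu_u\|_2^2$. The average of $\psi_t^{1/2}$ over $\chi$ is therefore at least
$$
\|\mu_u\|_1-\frac{\|\mu_u\|_2^2}{\|\mu_u\|_1}\ge\|\mu_u\|_1-\|\mu_u\|_\infty=:\delta_u .
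$$

Now give $u$ a label $a_u$ that maximizes $|\mu_u(a)|$. Give $v$ the label $b$ with probability $|\bar\mu_v(b)|/\|\bar\mu_v\|_1$. For each edge $uv$,
$$
\sum_{b\ne\pi_{uv}(a_u)}|\bar\mu_v(b)|\le\sum_{a\ne a_u}|\mu_u(a)|=\delta_u,\qquad\|\bar\mu_v\|_1\ge1 .
$$
The edge is thus satisfied with probability at least $1-\delta_u$. In a no-instance, regularity then shows that the average of $\delta_u$ is at least $1-s$. By (3) and (4), every design satisfies
$$
\{J(\xi)^{-1}\}_{11}\ge\sigma^2(1-s)^2. \tag{5}
$$

*Yes-instances.* Let $(a_u)$ come from a labeling that satisfies every edge. Let $\xi^0$ be uniform on the $T$ types $(u,\chi,a_u)$, so that $\xi^0\in\mathcal L$. Define $z^0$ by
$$
z_0=1+\rho^2,\qquad z_1=0,\qquad (z_2)_{(u,\chi)}=-\rho\chi(a_u).
$$
On the support of $\xi^0$, we have $r_j=1$ and $q_j=\rho$. Hence (2) holds, and (3) equals $\sigma^2(1-\rho^2)=\sigma^2/\kappa$.

The matrix $H(\xi^0)$ may be singular, so we perturb the weights. Let $\bar\xi$ be uniform on all types, let $w=\xi^0+\eta\bar\xi$, and let $z=H(w)^{-1}\iota$. For every type, $|q_j|\le1$ and $|r_j|\le3$ at $z^0$. Therefore $\|z^0\|_{H(\bar\xi)}^2\le10$. From $H(w)(z-z^0)=-\eta H(\bar\xi)z^0$ and Cauchy–Schwarz, we obtain
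$$
\|z-z^0\|_{H(w)}\le(10\eta)^{1/2}.
$$
By (1), it follows that
$$
\|z\|_{M(w)}\le\sigma\kappa^{-1/2}+2(10\lambda_m\eta)^{1/2}.
$$
The design $\xi=w/(1+\eta)$ thus has $\{J(\xi)^{-1}\}_{11}\le\sigma^2/\kappa+O(\eta^{1/2})$. The implied constant does not depend on the instance.

*Conclusion.* Multiply every covariate except the first by an integer $\Lambda$. This leaves $\{J^{-1}\}_{11}$ unchanged for every design, and divides the other diagonal entries of $J^{-1}$ by $\Lambda^2$. Before this scaling, the design just constructed satisfies
$$
J(\xi)^{-1}\preceq\lambda_m(1+\eta^{-1})H(\bar\xi)^{-1}.
$$
Also, $H(\bar\xi)$ is at least a fixed positive multiple of the nonsingular rational matrix $L^{-1}\sum_jZ_j^TZ_j$. We can therefore compute in polynomial time, without knowing the labeling, a $\Lambda$ for which the other diagonal entries sum to at most $\eta$.

Fix $\epsilon'>0$. Choose $s$, $\eta$ and the error in Lemma 3 sufficiently small. We obtain a rational pool with the following two properties.

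- In a yes-instance, some design has $\{J^{-1}\}_{11}\le\lambda_{\max}(J^{-1})\le\sigma^2/\kappa+\epsilon'$.
- In a no-instance, every design has $\lambda_{\max}(J^{-1})\ge\{J^{-1}\}_{11}\ge\sigma^2-\epsilon'$.

For small $\epsilon'$, we have $(\sigma^2/\kappa+\epsilon')/(1/\kappa+\epsilon)<\sigma^2-\epsilon'$. An algorithm with efficiency $1/\kappa+\epsilon$ for either criterion would then distinguish the two cases, by comparing the value of its output with a rational threshold. ∎

### Proof of Proposition 1

Take the scaled pool above, with $f_1=(1,0)^T$, $f_2=(0,1)^T$ and $\sigma=1$. It is already rational. Form two copies with disjoint sets of coefficients. Give the first copy correlation $\rho$. Give the second copy correlation $-\rho$, and reverse the sign of its second row.

In a yes-instance, divide the good design equally between the copies. The working correlation is then zero, and $\lambda_{\max}(J^{-1})\le2(1-\rho^2+\epsilon')$.

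In a no-instance, we may assume by symmetry that the first copy has total weight at most $1/2$. The working correlation $\bar\rho$ is then at most zero. Let $z$ solve $H(\xi)z=\iota$ within this copy, and write $W^{-1}X_jz=(r_j,-q_j)^T$. The first two equations in (2) still hold, and the variance of the first coefficient is
$$
\sum_j\xi_j\{(1-\rho^2)r_j^2+(\rho r_j-q_j)^2\}.
$$
The second row of $X_jz$ gives $\bar\rho r_j-q_j=\mathbf n_j^Tz_2$. Since $\rho-\bar\rho\ge\rho$,
$$
|\rho r_j-q_j|\ge|\rho r_j-\tilde q_j|,\qquad\text{where}\quad\tilde q_j=-\frac{\rho}{\rho-\bar\rho}\,\mathbf n_j^Tz_2 .
$$
Within each block, $\tilde q_j$ is a multiple of $\chi(a)$. The proof of (5) therefore applies with $\tilde q_j$ in place of $q_j$. The denominator in (4) is now at most $1/2$, so the variance is at least $2(1-s)^2$. The conclusion follows as before. ∎

### Proof of Theorem 4

By decreasing $K_0$ slightly, we may assume that it is rational. Put
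$$
\theta=\frac1{1+K_0},\qquad\varphi(x)=\frac{(1-x+K_0x)^2}{1-x+K_0^2x}\quad(0\le x\le1).
$$
The function $\varphi$ is convex, with $\varphi(0)=\varphi(1)=1$ and $\varphi(\theta)=1/\kappa(K_0)$. Since $\theta\le1/2$,
$$
\varphi(x)\le\min\{1,\ \varphi(\theta)+|x-\theta|/\theta\}. \tag{6}
$$

*Construction.* Fix a large integer $\ell$, and put $k_i=\ell^{2i}$ for $i=1,\dots,\ell$. Take a label cover instance with $s=k_\ell^{-2}$. The types are the pairs $(u,a)\in U\times\mathcal A$. The variables are indexed by
$$
c=(i,v,u_1,\dots,u_{k_\ell},\chi),
$$
where $1\le i\le\ell$, $v\in V$, the $u_t$ are neighbors of $v$ with repetition allowed, and $\chi:\mathcal B\to\{0,1\}$. Repeat the indices with integer multiplicities so that, for a uniformly random $c$, the values $\chi(b)$ are independent Bernoulli($\theta$) variables. The $u_t$ are then independent given $v$, and each is marginally uniform on $U$.

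For a given $u$, the number of pairs $(c,t)$ with $u_t=u$ is at most a constant $r_0$, which depends only on $\ell$ and $K_0$. Set $r=2r_0$ and $\lambda=\lambda_r$.

The spectral assumption implies that $m\ge2r$. Each of the $r$ orthogonal planes spanned by $o_k$ and $o_{m+1-k}$, $k\le r$, contains a unit vector $o$ with any prescribed value of $\lambda'=o^TBo$ in $[\lambda,K_0\lambda]$. Choose $\lambda'=\lambda$ in half of these planes and $\lambda'=K_0\lambda$ in the other half. Put $f=\lambda'^{1/2}W^{1/2}o$, and call these vectors *low* and *high*, respectively. They are mutually orthogonal for both $W^{-1}$ and $W^{-1}RW^{-1}$, with squared norms $\lambda'$ and $\lambda'^2$.

For type $(u,a)$, assign a different vector $f_{c,t}$ to each pair $(c,t)$ with $t\le k_i$ and $u_t=u$. Choose a high vector if $\chi\{\pi_{uv}(a)\}=1$, and a low vector otherwise. Column $c$ of $X_{(u,a)}$ is
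$$
k_i^{-1/2}\sum_{t\le k_i:\,u_t=u}f_{c,t}.
$$
The coefficient $k_i^{-1/2}=\ell^{-i}$ is rational, so Lemma 3 applies. All the matrices $H_j$ and $M_j$ are diagonal, and the pool satisfies (C1).

For a design $\xi$, put $\omega_u=|U|\sum_a\xi_{(u,a)}$. Let $\tau_u$ be the conditional distribution of $a$ given $u$, chosen arbitrarily if $\omega_u=0$. For a variable $c$, write $k=k_i$ and define
$$
\Omega=\frac1k\sum_{t\le k}\omega_{u_t},\qquad
Q=\frac1k\sum_{t\le k}\omega_{u_t}\sum_a\tau_{u_t}(a)\,\chi\{\pi_{u_tv}(a)\}.
$$
Then
$$
|U|H(\xi)_{cc}=\lambda(\Omega-Q+K_0Q),\qquad |U|M(\xi)_{cc}=\lambda^2(\Omega-Q+K_0^2Q).
$$
Hence $Y:=|U|J(\xi)_{cc}=\Omega\,\varphi(Q/\Omega)$.

*Yes-instances.* Let $\xi$ be uniform on the types $(u,a_u)$ of a labeling that satisfies every edge. Then $\Omega=1$ and $Q=\chi(b_v)\in\{0,1\}$. Thus $J(\xi)=I/|U|$.

*No-instances.* Let $\xi$ be any design. Expectations below refer to a uniformly random $c$, so that $E\omega_{u_t}=E\Omega=1$. Write
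$$
\Delta=Q-\theta\Omega=\frac1k\sum_{t\le k}\omega_{u_t}\zeta_t,\qquad
\zeta_t=\sum_a\tau_{u_t}(a)\bigl[\chi\{\pi_{u_tv}(a)\}-\theta\bigr].
$$
By (6), $Y\le\Omega$ and $Y\le\varphi(\theta)\Omega+|\Delta|/\theta$. We divide the terms of $\Delta$ into three groups according to the size of $\omega_{u_t}$.

First, let $\Delta_1$ collect the terms with $\omega_{u_t}\le k/\ell$. For $t\ne t'$, averaging over $\chi$ gives
$$
E_\chi(\zeta_t\zeta_{t'})=\theta(1-\theta)\Pr\{\pi_{u_tv}(a)=\pi_{u_{t'}v}(a')\}\ge0,
$$
where $a\sim\tau_{u_t}$ and $a'\sim\tau_{u_{t'}}$ are independent. The average of this probability over $v$, $u_t$ and $u_{t'}$ is at most $s$. Indeed, it is the expected fraction of edges satisfied when each $u$ draws its label from $\tau_u$, and each $v$ projects an independent draw from a random neighbor. Since $|\zeta_t|\le1$, for each $i$ we obtain
$$
E(\Delta_1^2\mid i)\le\frac1k\cdot\frac k\ell+\Bigl(\frac k\ell\Bigr)^2s\le\frac2\ell .
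$$

Second, let $\Delta_2$ collect the terms with $k/\ell<\omega_{u_t}\le k\ell$. The intervals $(k_i/\ell,k_i\ell]$ are disjoint. Hence
$$
E|\Delta_2|\le\frac1\ell\sum_{i=1}^\ell E\bigl(\omega_{u_1}1\{k_i/\ell<\omega_{u_1}\le k_i\ell\}\bigr)\le\frac1\ell .
$$

Third, let $\mathcal E$ be the event that $\omega_{u_t}>k\ell$ for some $t\le k$. Markov's inequality and a union bound give $\Pr(\mathcal E)\le1/\ell$.

Outside $\mathcal E$, we have $\Delta=\Delta_1+\Delta_2$. Therefore
$$
E(Y1_{\mathcal E^c})\le\varphi(\theta)+\frac3{\theta\sqrt\ell},\qquad
E(Y^{1/2}1_{\mathcal E})\le\{E\Omega\cdot\Pr(\mathcal E)\}^{1/2}\le\frac1{\sqrt\ell}.
$$
By Jensen's inequality,
$$
|U|\,\Phi_D\{J(\xi)\}=\exp(E\log Y)\le(EY^{1/2})^2
\le\left[\Bigl\{\varphi(\theta)+\frac3{\theta\sqrt\ell}\Bigr\}^{1/2}+\frac1{\sqrt\ell}\right]^2 .
$$
The right side tends to $1/\kappa(K_0)$ as $\ell\to\infty$, whereas a yes-instance has a design with value $1$. Choose $\ell$ large, depending only on $K_0$ and $\epsilon$, and apply Lemma 3. An algorithm with D-efficiency $1/\kappa(K_0)+\epsilon$ would then distinguish the two kinds of instance. ∎
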